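# Nonconvex Semi-infinite Min-Max Optimization by Constraint Sampling: Nearly Tight Dimension-Free Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint sampling replaces a semi-infinite program by a finite program with $N$ random scenarios. We ask how large $N$ must be before a nonconvex sampled program has an approximate KKT point that also holds up on unseen scenarios. We assume bounded Lipschitz gradients, a bounded initial gap, and a Łojasiewicz condition with exponent $1/2$ on mixtures of the constraints. No concavity in the uncertain parameter is needed.

Let $\epsilon$ be the stationarity tolerance and $\delta\in[\epsilon^2,\epsilon]$ the feasibility and slackness tolerance. We give a first-order method that, in every dimension, returns an approximate KKT point with violation probability at most $\eta$, with high probability, from $\widetilde{\mathcal O}(1/(\eta\delta\epsilon^2))$ scenarios. We also construct high-dimensional instances on which this sample size is necessary up to logarithms. With fewer scenarios, with high probability, *every* approximate KKT point that is no worse than the starting point has violation probability above $\eta$. The resulting thresholds are $\widetilde\Theta(\eta^{-1}\epsilon^{-3})$ when all KKT residuals are at most $\epsilon$, and $\widetilde\Theta(\eta^{-1}\epsilon^{-4})$ for Moreau-envelope stationarity.

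## 1 Introduction

Safety and robustness requirements on learned models often range over a continuum of inputs or operating conditions. Melcher et al. [1] model such requirements by the problem

$$\min_{x\in\mathbb R^n}\ \sup_{y\in Y}\phi(x,y)\quad\text{s.t.}\quad\psi(x,w)\le0\quad\forall w\in W,\tag{1}$$

where $\phi$ and $\psi$ are nonconvex in $x$. Their method needs tractable inner maximizations. When these are unavailable, the standard alternative is to draw independent scenarios $(y_1,w_1),\dots,(y_N,w_N)$ from a distribution $\mathbb P$ on $Y\times W$ and solve

$$\min_x\ f_N(x)\triangleq\max_{i\le N}\phi(x,y_i)\quad\text{s.t.}\quad g_N(x)\triangleq\max_{i\le N}\psi(x,w_i)\le0.\tag{2}$$

Constraint sampling is set aside in [1] as inadequate for nonconvex problems. The available theory supports that view: its guarantees grow with the number of variables, require special structure, or can be evaluated only after solving (2).

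This paper determines how much of the difficulty is real. We ask how many scenarios are needed, independently of the dimension, for (2) to have a reliable approximate KKT point, and whether such a point can be computed.

### 1.1 Literature Review

**Semi-infinite min-max optimization.** The method of [1] extends dynamic barrier descent [3] to (1). It assumes strongly concave or Polyak–Łojasiewicz inner problems and a Łojasiewicz condition on the constraint. Melcher and Yazdandoost Hamedani [2] treat merely concave inner problems and measure stationarity through a Moreau envelope. Both papers count gradient evaluations and do not consider sampling.

**Scenario optimization.** For convex programs, $\mathcal O(n/\eta)$ scenarios give violation probability $\eta$ at constant confidence [4, 5]. For nonconvex programs, a priori bounds follow from VC dimension or covering arguments [6, 7], and these grow with $n$. Assif, Chatterjee and Banavar [8] study the error in the optimal value of nonconvex min-max problems.

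The general theory of Campi, Garatti and Ramponi [9] bounds the violation probability by the size of a support subsample. That size is observed after solving and can equal $N$. The guarantee of [10] for stationary points of minimax problems has the same form.

The closest dimension-free result is due to Lauer [11]. It covers constraints assembled from finitely many inner products between bounded features of $x$ and of the scenario. We assume no such representation.

**Stochastic nonconvex optimization.** Stochastic subgradient descent finds a near-stationary point of a weakly convex function in $\mathcal O(\epsilon^{-4})$ steps [12]. Variance reduction gives $\mathcal O(\epsilon^{-3})$ for expectations of smooth functions [13]. The lower bounds of [14, 15] limit what an algorithm can discover through an oracle. Ours is a nonexistence statement, so it holds even when $\mathbb P$ is known and computation is free.

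### 1.2 Applications

**Multi-task learning with task priority.** In the model of [1], one task supplies the objective and another must meet a loss budget $b$. Take $\phi(x,y)$ to be the loss of the first task on example $y$, and $\psi(x,w)$ to be the loss of the second on example $w$, minus $b$. Under the assumptions below, our bound gives a training-set size at which the budget holds, up to $\delta$, on a $1-\eta$ fraction of future examples.

**Simulation-based safe design.** When $w$ describes an operating condition of a simulator, one can often sample $w$ without being able to maximize over it. Our method uses only values and gradients in $x$ at the sampled conditions.

**Contributions.** We prove three results for functions with bounded Lipschitz gradients and a bounded initial gap.

1. For $\delta\le\epsilon$, every finite nonconvex min-max problem has an $(\epsilon,\delta)$-KKT point that can be reconstructed from a list of $\widetilde{\mathcal O}(1/(\delta\epsilon^2))$ of its functions. A deterministic first-order method finds it (Theorem 4.1).
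2. Under the Łojasiewicz condition on mixtures of constraints, this yields an a priori, dimension-free bound on the violation probability for every exponent $\theta\in[1/2,1)$ (Theorem 4.2).
3. For $\theta=1/2$ and $\epsilon^2\le\delta\le\epsilon$, the resulting sample size is optimal up to logarithms, among KKT points of (2) that are no worse than a feasible starting point (Theorem 5.1 and Corollary 5.2).

To our knowledge, these are the first matching dimension-free bounds for general smooth nonconvex scenario programs.

## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked otherwise, and $[a]_+=\max\{a,0\}$. We write $\phi_i=\phi(\cdot,y_i)$ and $\psi_i=\psi(\cdot,w_i)$. The starting point is $\bar x$. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors. All functions are measurable in the scenario.

**Definition 2.1 (Approximate KKT point).** A point $x$ is an *$(\epsilon,\delta)$-KKT point* of (2) if there are a probability vector $q\in\mathbb R^N$ and $\lambda\in\mathbb R_+^N$ such that

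$$\Big\|\sum_iq_i\nabla\phi_i(x)+\sum_i\lambda_i\nabla\psi_i(x)\Big\|\le\epsilon,\qquad g_N(x)\le\delta,$$

$$\sum_iq_i\big(f_N(x)-\phi_i(x)\big)+\sum_i\lambda_i|\psi_i(x)|\le\delta.$$

The choice $\delta=\epsilon$ bounds all three residuals by $\epsilon$, as in [1]. The choice $\delta=\epsilon^2$ is the slackness scale used in weakly convex optimization [16].

**Definition 2.2 (Violation probability).** For a fresh scenario $(y,w)$, let

$$V_\delta(x)\triangleq\mathbb P\big\{\phi(x,y)>f_N(x)+\delta\ \text{ or }\ \psi(x,w)>\delta\big\}.$$

**Assumption 2.1 (Objective and constraint functions).** There is $L\ge1$ such that, for all $y$ and $w$:

(i) the gradients of $\phi(\cdot,y)$ and $\psi(\cdot,w)$ are $L$-Lipschitz and have norm at most $L$;

(ii) $\phi(\cdot,y)\ge0$, $\phi(\bar x,y)\le L$ and $\psi(\bar x,w)\le L$.

### 2.1 Regularity Assumption and Connection to Existing Literature

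**Assumption 2.2.** There are $\mu>0$ and $\theta\in[1/2,1)$ such that every finite convex combination $\bar\psi$ of the functions $\psi(\cdot,w)$ satisfies

$$\bar\psi(x)^{2\theta-1}\le\mu\|\nabla\bar\psi(x)\|\qquad\text{whenever }\bar\psi(x)>0.$$

This is Assumption 2.3 of [1] for a constraint indexed by mixture weights, as in the multi-task model of that paper. It excludes infeasible stationary points, and we use it only to show that a penalty enforces the constraints. It holds vacuously for pure min-max problems, which we represent by $\psi\equiv-1$.

## 3 Proposed Approach

A penalty reduces (2) to minimizing $F=\max_{i\le M}F_i$ with $M=N(N+1)$. After scaling, we may assume that

$$\|\nabla F_i\|\le1,\qquad\nabla F_i\text{ is 1-Lipschitz},\qquad F(\bar x)-\inf F\le1.\tag{3}$$

A point that can be reconstructed from few scenarios has small violation probability [17, 18]. We therefore seek a descent path with a short description.

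Away from $(\epsilon,\delta)$-KKT points, some unit direction decreases all $\delta$-active functions at rate $\epsilon$. Describing such a direction takes about $\epsilon^{-2}$ indices. Doing so at each of $\epsilon^{-2}$ steps already costs $\epsilon^{-4}$, and counting subgradient steps leads to the same figure. We instead describe only the *changes* in a few weighted gradients. These changes are kept small by one barrier inequality for each time scale.

Fix $0<\delta\le\epsilon\le1$ and put $\ell=\log(5M)$. Let $K=2^J$ be the least power of two with $\sqrt K\ge5000\ell/\epsilon$, and set

$$\gamma=\frac{\delta}{J+3},\qquad\alpha=\frac1{224\,\ell\sqrt K},\qquad\sigma_j=2^{-j/2}\quad(0\le j\le J).$$

**Weights.** The method runs in epochs of $K$ steps, each with a reference level $\tau$. Within an epoch, denote the iterates by $x_t$ and the directions by $d_t$, and define

$$\omega_i(t)=e^{(F_i(x_t)-\tau)/\gamma},\qquad a_i(t)=\omega_i(t)\big(\nabla F_i(x_t)^\top d_t+\epsilon\big).$$

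At scale $j$, the epoch is divided into consecutive blocks of length $2^j$. If $t$ lies in the block starting at $t_0$, put

$$e_{j,i}(t)=\frac1M\exp\Big(\frac{\sigma_j}4\sum_{t'=t_0}^{t-1}a_i(t')\Big),\qquad\pi_{j,i}(t)=e_{j,i}(t)\,\omega_i(t),$$

$$b_{j,i}(t)=\pi_{j,i}(t)\,\big(\nabla F_i(x_t),\epsilon\big)\in\mathbb R^{n+1}.$$

**Sparse encoding.** Given vectors $b_1,\dots,b_M$ and an accuracy $\sigma$, let $u_i=b_i/\|b_i\|$, with $u_i=0$ if $b_i=0$, and let $u_0=0$. The encoder chooses indices $i_1,\dots,i_k\in\{0,\dots,M\}$ such that

$$\mathrm{Enc}(b)\triangleq\frac{\sigma}{\sqrt k}\sum_{l=1}^ku_{i_l}\quad\text{satisfies}\quad\Big\|\mathrm{Enc}(b)-\sum_ib_i\Big\|\le\sigma,\qquad k\le1+\Big(\frac{\sum_i\|b_i\|}{\sigma}\Big)^2.\tag{4}$$

Lemma A.1 gives a greedy rule for this choice. At scale $j$ we use the accuracy $\sigma_j/(J+1)$ and set

$$\hat g_j(t_0)=\mathrm{Enc}\big(b_j(t_0)\big),\qquad\hat g_j(t)=\hat g_j(t^-)+\mathrm{Enc}\big(b_j(t)-b_j(t^-)\big)\quad(t>t_0).\tag{5}$$

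Here $t-t^-$ is the largest power of two dividing $t$. At most $J+1$ encodings contribute to $\hat g_j(t)$, so it lies within $\sigma_j$ of $\sum_ib_{j,i}(t)$.

**Direction.** The direction solves the convex subproblem

$$d_t=\arg\min_{\|d\|\le1}\|d\|^2\quad\text{s.t.}\quad\hat g_j(t)^\top(d,1)\le3\sigma_j,\quad j=0,\dots,J.\tag{6}$$

**Remark 3.1.** Several ingredients are borrowed. Subproblem (6) is in the tradition of feasible directions [19] and dynamic barriers [1, 3]. The encoding is Maurey's empirical method [20]. Multiplicative weights on dyadic blocks come from strongly adaptive online learning [21]. Formula (5) combines gradient differences [13] with binary-tree summation [22]. The new step is to use the fast barriers to bound the quadratic variation of the slow weights, which is what makes the description short.

> **Algorithm 1: Multiscale Dynamic Barrier Method**
>
> 1. Set $x_0\leftarrow\bar x$ and $\tau\leftarrow F(\bar x)$.
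> 2. For $t=0,\dots,K-1$:
>    - Compute $\hat g_0(t),\dots,\hat g_J(t)$ by (5).
>    - If (6) is infeasible, return $x_t$.
>    - Otherwise set $x_{t+1}\leftarrow x_t+\alpha\gamma d_t$.
> 3. Set $x_0\leftarrow x_K$ and $\tau\leftarrow\tau-\gamma$, and go to step 2.

## 4 Convergence Analysis

The *transcript* of Algorithm 1 consists of an index attaining $F(\bar x)$, followed by the index lists chosen in (4), with a separator after each list. The vector $b_{j,i}(t)$ depends only on $F_i$, the parameters and the path so far. Hence the output can be reconstructed from the transcript and the functions named in it.

**Theorem 4.1.** *Suppose (3) holds and $0<\delta\le\epsilon\le1$. Algorithm 1 stops after $\widetilde{\mathcal O}(1/(\delta\epsilon^2))$ steps at a point $x$ with $F(x)\le F(\bar x)+\delta$ and*

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\{\nabla F_i(x):F_i(x)\ge F(x)-\delta\}\Big)\le\epsilon.\tag{7}$$

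*Its transcript has length at most $C\log^{11}(5M/\epsilon)/(\delta\epsilon^2)$, where $C$ is an absolute constant.*

*Proof.* See Section A.2. ∎

To apply this to (2), let $\psi_0\equiv0$ and

$$\Lambda=\max\Big\{1,\ \big(\mu(L+2)(3/\delta)^{2\theta-1}\big)^{1/(2-2\theta)}\Big\},\qquad B=(1+\Lambda)L.$$

Run Algorithm 1 on the functions $(\phi_i+\Lambda\psi_k)/B$, for $1\le i\le N$ and $0\le k\le N$, with tolerances $\epsilon/B$ and $\delta/(3B)$.

**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold and $0<\delta\le\epsilon\le1$. The returned point $x$ has the following properties.*

1. *(KKT conditions) It is an $(\epsilon,\delta)$-KKT point of (2), with $\sum_i\lambda_i\le\Lambda$.*
2. *(Descent) $f_N(x)\le f_N(\bar x)+\Lambda[g_N(\bar x)]_+ +\delta$.*
3. *(Reliability) For every $\mathbb P$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over the sample,*

$$V_\delta(x)\le\frac{C_L}N\left(\frac{\Lambda^3\log^{12}(5N\Lambda/\epsilon)}{\delta\epsilon^2}+\log\frac1\beta\right),$$

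*where $C_L$ depends only on $L$.*

*Proof.* See Section A.2. ∎

For $\theta=1/2$, the penalty $\Lambda$ does not depend on $\epsilon$ or $\delta$. Thus $\widetilde{\mathcal O}(1/(\eta\delta\epsilon^2))$ scenarios give $V_\delta(x)\le\eta$.

## 5 Lower Bound

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$, $0\le\delta\le c$ and $0<\eta\le1/2$. There is a finite-dimensional instance of (1), with $\psi\equiv-1$ and satisfying Assumption 2.1 with $L=1$, together with a distribution $\mathbb P$, for which the following holds. If*

$$N\le\frac{c}{\eta\,\epsilon^2\max\{\delta,\epsilon^2\}\log^{13}(1/\epsilon)},$$

*then with probability at least $1-\epsilon$ over the sample, every $(\epsilon,\delta)$-KKT point $x$ of (2) with $f_N(x)\le f_N(\bar x)+c$ has $V_c(x)>\eta$.*

*Proof.* See Sections A.3–A.5. ∎

The construction gives each scenario a random height and a private coordinate along which it can be lowered. Private coordinates are a familiar source of overfitting [23]. On their own they are not enough, because tying about $\epsilon^{-2}$ scenarios at the top already produces a KKT point.

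We add a smooth nonconvex mechanism that records the identities of the active scenarios and keeps lowering them. Large ties are then never stationary. Before the mechanism has run its course, a KKT point near the original heights requires about $\epsilon^{-2}$ sampled heights to fall in one window of width about $\max\{\delta,\epsilon^2\}$.

Following [2], call $x$ a *Moreau $\epsilon$-KKT point* of (2) if $g_N(x)\le\epsilon$ and there is $\lambda\ge0$ such that:

- $|\lambda g_N(x)|\le\epsilon$;
- the Moreau envelope of $f_N+\lambda g_N$, with parameter $1/(2L(1+\lambda))$, has gradient of norm at most $\epsilon$ at $x$.

**Corollary 5.2.** *Fix $L$ and $\mu$. Consider instances of arbitrary dimension that satisfy Assumptions 2.1 and 2.2 with $\theta=1/2$ and have a feasible starting point. Let $\epsilon$ be sufficiently small and $\eta\le1/2$. Require that, with probability at least $0.9$, problem (2) have a point of the type below with $f_N(x)\le f_N(\bar x)+\epsilon$. The worst-case number of scenarios needed is as follows, and Algorithm 1 attains it.*

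| Required point | Number of scenarios |
|---|---|
| $(\epsilon,\delta)$-KKT with $V_\delta\le\eta$, for $\epsilon^2\le\delta\le\epsilon$ | $\widetilde\Theta\big(1/(\eta\delta\epsilon^2)\big)$ |
| $(\epsilon,\epsilon)$-KKT with $V_\epsilon\le\eta$ | $\widetilde\Theta\big(1/(\eta\epsilon^3)\big)$ |
| Moreau $\epsilon$-KKT with $V_\epsilon\le\eta$ | $\widetilde\Theta\big(1/(\eta\epsilon^4)\big)$ |

*Proof.* See Section A.5. ∎

**Remark 5.1.** We comment on the scope of these results.

**(i) Selection of the point.** Theorem 4.2 concerns the point chosen by Algorithm 1. Other KKT points of (2) may be unreliable. The guarantee bounds the probability of violation and does not bound the worst-case violation.

**(ii) Restrictions in the lower bound.** Theorem 5.1 says nothing about KKT points with $f_N(x)>f_N(\bar x)+c$, or about programs from which scenarios have been discarded. The dimension of its instances is exponential in a power of $1/\epsilon$.

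**(iii) Tightness.** We do not claim optimality for $\theta>1/2$ or outside $\epsilon^2\le\delta\le\epsilon$. Constants and logarithmic powers have not been optimized, and we report no numerical experiments.

## Appendix A: Technical Appendices

### A.1 Required Lemmas

**Lemma A.1.** *Indices satisfying (4) can be chosen greedily.*

*Proof.* Take $k=\max\{1,\lceil(\sum_i\|b_i\|/\sigma)^2\rceil\}$. Then $\bar u=\sum_ib_i/(\sigma\sqrt k)$ is a convex combination of $u_0,\dots,u_M$. Averaging over this combination shows that, for any vector $E$, some $i$ satisfies $\|E+u_i-\bar u\|^2\le\|E\|^2+1$. After $k$ such choices, $\|\sum_l(u_{i_l}-\bar u)\|\le\sqrt k$. Multiply by $\sigma/\sqrt k$. ∎

**Lemma A.2 (One epoch).** *Suppose an epoch starts with $F(x_0)\le\tau$. The following hold for all times $t$ and $t_1\le t_2$ reached in the epoch.*

**(I)** *$\omega_i(t)\le2$ and $\sum_ie_{j,i}(t)\le5$.*

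**(II)** *$\sum_{t=t_1}^{t_2-1}a_i(t)\le28\ell\sqrt{t_2-t_1}$ and $\omega_i(t_2)-\omega_i(t_1)\le28\alpha\ell\sqrt{t_2-t_1}$.*

**(III)** *If the method stops at $x_t$, then $x_t$ satisfies (7). If it completes the epoch, then $F(x_K)\le\tau-\gamma$.*

*Proof.* **Parts (I) and (II).** Initially $\omega_i(0)\le1$. Assume inductively that $\omega_i\le2$ at the start of every step taken so far. Then $|a_i|\le4$ at those steps.

By (6) and the accuracy of (5),

$$\sum_ie_{j,i}(t)a_i(t)=\Big(\sum_ib_{j,i}(t)\Big)^{\!\top}(d_t,1)\le5\sigma_j.$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, each step takes $\Phi=\sum_ie_{j,i}$ to at most $(1+2^{-j})\Phi+\frac54 2^{-j}$. A block starts with $\Phi=1$. Hence $\Phi\le\frac94e-\frac54<5$ throughout the block, including after its last step.

It follows that the sum of $a_i$ over a completed block of length $2^j$ is at most $4\ell\,2^{j/2}$. An interval of length $k$ is a disjoint union of dyadic blocks, with at most two of each length. Summing the geometric series gives the first bound in (II).

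The step length is $\alpha\gamma$, and $2\alpha\le\epsilon/2$. Smoothness therefore gives

$$\omega_i(t+1)-\omega_i(t)\le\alpha\,\omega_i(t)\big(\nabla F_i(x_t)^\top d_t+2\alpha\big)\le\alpha a_i(t)-\tfrac{\alpha\epsilon}2\omega_i(t).$$

Summing over an interval,

$$\omega_i(t_2)-\omega_i(t_1)+\frac{\alpha\epsilon}2\sum_{t=t_1}^{t_2-1}\omega_i(t)\le28\alpha\ell\sqrt{t_2-t_1}\le\frac18.\tag{8}$$

This proves the second bound in (II). It also gives $\omega_i\le9/8$, which closes the induction.

**Part (III).** Suppose (7) fails at $x_t$. By separation, there is a unit vector $d$ with $\nabla F_i(x_t)^\top d+\epsilon\le0$ for every $\delta$-active $i$. Every other index has $\omega_i(t)\le2e^{-\delta/\gamma}$. Thus

$$\Big(\sum_ib_{j,i}(t)\Big)^{\!\top}(d,1)\le20e^{-J-3}\le\sigma_j.$$

So $d$ is feasible for (6), and the method does not stop.

Now suppose the epoch is completed. Since $\alpha\epsilon K>18$, inequality (8) on $[0,K]$ shows that each $i$ has $\omega_i(t)\le1/8$ at some time $t$. Applying (8) on $[t,K]$ gives $\omega_i(K)\le1/4<e^{-1}$. ∎

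Lemma A.2 limits only how fast the weights can increase. The next lemma shows that this is enough to control their quadratic variation.

**Lemma A.3.** *Under the hypothesis of Lemma A.2, fix a block of length $2^j$. Extend $\pi_j$ as a constant after the last time it is computed in that block. Partition the block into intervals $I$ of length $2^\nu$, and let $\Delta_I$ be the change in $\pi_j$ between the endpoints of $I$. Then $\sum_I\|\Delta_I\|_1^2=\mathcal O(J^2\ell^2)$.*

*Proof.* Use Lemma A.2, the inequality $e^a-e^b\le e^a[a-b]_+$, and the definition of $\alpha$. For any interval $I$ in the block,

$$\sum_i[\Delta_{I,i}]_+\le2\cdot5\cdot\frac{\sigma_j}4\cdot28\ell\sqrt{|I|}+5\cdot28\alpha\ell\sqrt{|I|}\le U_I\triangleq71\ell\sqrt{|I|/2^j}.$$

Put $X_I=U_I-\sum_i\Delta_{I,i}$. Then $X_I\ge0$ and $\|\Delta_I\|_1\le X_I+U_I$.

If $I'$ and $I''$ are the halves of $I$, then $X_{I'}+X_{I''}\le X_I+U_I$. By nonnegativity,

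$$X_{I'}^2+X_{I''}^2\le(X_I+U_I)^2.$$

Every partition of the block has $(\sum_IU_I^2)^{1/2}=71\ell$. So each halving increases $(\sum_IX_I^2)^{1/2}$ by at most $71\ell$. For the whole block, $X_I\le10+71\ell$, because $\|\pi_j\|_1\le10$. There are at most $J$ halvings. ∎

### A.2 Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* By Lemma A.2, every epoch starts with $F(x_0)\le\tau$. By (3), at most $1/\gamma$ epochs are completed, so the method takes $\mathcal O(K/\gamma)$ steps. The output satisfies (7), and $F(x)\le\tau+\gamma\log2\le F(\bar x)+\delta$.

To bound the transcript, fix a block of length $2^j$. Its first encoding uses $\mathcal O(J^22^j)$ symbols. For an increment over an interval $I=[t^-,t]$,

$$\sum_i\|b_{j,i}(t)-b_{j,i}(t^-)\|\le2\|\Delta_I\|_1+10\alpha\gamma|I|.$$

Since $\delta\le\epsilon$, we have $\alpha\gamma K=\mathcal O(1)$. By Lemma A.3, the squares of these quantities sum to $\mathcal O(J^2\ell^2)$ over the intervals of any one length. By (4), those intervals cost $\mathcal O(2^jJ^4\ell^2)$ symbols.

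Summing over lengths, blocks and scales gives $\mathcal O(KJ^6\ell^2)$ symbols per epoch. There are $\mathcal O(J/\delta)$ epochs, and $K=\mathcal O(\ell^2/\epsilon^2)$. The total is $\mathcal O(J^7\ell^4/(\delta\epsilon^2))$, and both $J$ and $\ell$ are $\mathcal O(\log(5M/\epsilon))$. ∎

*Proof of Theorem 4.2.* The scaled functions satisfy (3), and their maximum is $(f_N+\Lambda[g_N]_+)/B$. Part 2 follows directly from Theorem 4.1.

**Part 1.** By (7), there is a probability distribution on pairs $(i,k)$ under which $\nabla\phi_i(x)+\Lambda\nabla\psi_k(x)$ has mean of norm at most $\epsilon$. On its support,

$$\big(f_N(x)-\phi_i(x)\big)+\Lambda\big([g_N(x)]_+-\psi_k(x)\big)\le\delta/3.\tag{9}$$

Suppose $\Lambda g_N(x)>2\delta/3$. Then $\psi_k(x)>\delta/(3\Lambda)$ on the support, so $k\ne0$ there. Let $\bar\psi$ be the mean of the functions $\psi_k$. Assumption 2.2 gives

$$\Lambda\|\nabla\bar\psi(x)\|\ge\Lambda^{2-2\theta}(\delta/3)^{2\theta-1}/\mu\ge L+2.$$

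This contradicts $\Lambda\|\nabla\bar\psi(x)\|\le L+\epsilon$. Hence $\Lambda[g_N(x)]_+\le2\delta/3$.

Together with (9), this gives $f_N(x)-\phi_i(x)+\Lambda|\psi_k(x)|\le\delta$ on the support. Take $q$ to be the marginal of $i$. For $k\ge1$, take $\lambda_k$ to be $\Lambda$ times the probability of $k$.

**Part 3.** We use the compression argument of [17]. Append to the transcript a symbol identifying an index $i^*$ with $\phi_{i^*}(x)=f_N(x)$. Let $m$ be the resulting deterministic bound on its length. There are at most $(4N^2)^{m+1}$ strings of length at most $m$, and each names at most $2m$ scenarios.

Fix a string. The point $x$ and the value $\phi_{i^*}(x)$ reconstructed from it depend only on the named scenarios. (A malformed string is assigned a fixed default.) Condition on these scenarios. If the event

$$\{\phi(x,y)>\phi_{i^*}(x)+\delta\ \text{ or }\ \psi(x,w)>\delta\}$$

has probability above $\eta$, then all other scenarios avoid it with probability at most $e^{-\eta(N-2m)}$.

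For the actual transcript, all scenarios do avoid it. A union bound with

$$\eta=\big((m+1)\log(4N^2)+2m+\log(1/\beta)\big)/N$$

proves the claim. The case $\eta\ge1$ is trivial. ∎

### A.3 Construction of the Hard Instance

Notation in Sections A.3–A.5 is independent of Section 3. We use $b=10^{-4}$ and absolute constants $C_1,\dots,C_5$, chosen in that order. In Sections A.3 and A.4, the constants in $\mathcal O(\cdot)$ are absolute and do not depend on $C_4$ or $C_5$.

Let $\epsilon$ be sufficiently small. Let $p$ be the largest integer with $2^{-p}\ge C_5\epsilon p^3$, and put

$$r=2^{-p},\qquad\kappa=r^2.$$

Then $r$ is of order $\epsilon\log^3(1/\epsilon)$, and $r^2\le\epsilon\le r/1000$.

The scenarios carry *names* $y\in\{1,\dots,Q\}$, with $Q$ chosen later. The decision variable is $x=(u,s,z)$. It consists of private coordinates $u\in\mathbb R^Q$, a clock $s\in\mathbb R$, and a collection $z$ of blocks called *registers*. The starting point is $\bar x=0$.

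**Scalar functions.** Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Fix smooth nondecreasing functions $G,\tilde G:[0,1]\to[0,1]$ such that:

- $G=0$ on $[0,\frac14]$ and $G=1$ on $[\frac34,1]$;
- $\tilde G=0$ on $[0,\frac34]$ and $\tilde G=1$ on $[0.9,1]$.

Define $C_1$ by $C_1(1-e^{-4b^2/25})=1/4$. Choose an integer $n_0$ with $(1-b/C_1)^{n_0}\le0.1$. Put $W_j=2^j(C_1+2+2j)$.

**Registers.** A register has a *scale* $\rho\ge r$, and each of its coordinates is labelled by a set of names. We access a register through a normalized vector $\xi$. This is the block divided by $\rho$ and passed through a fixed smooth radial map. The map is the identity on the ball of radius 2, takes values in the ball of radius 3, and has first and second derivatives $\mathcal O(1)$. Let $Z$ be the product, over all registers, of the balls of radius $\rho$ about the origin.

The vector

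$$\mathbf e(\xi)=\frac{(2\xi,\ 1-\|\xi\|^2)}{1+\|\xi\|^2}$$

has unit norm, and its first two derivatives are $\mathcal O(1)$. Label its last coordinate by the empty set. Its squared coordinates define a random set of names. Let $m_y(\xi)$ be the probability that this set contains $y$.

To *open a register for $\xi_1,\dots,\xi_k$* is to create a new register $\xi'$ indexed like the unit vector

$$S=\mathbf e(\xi_1)\otimes\cdots\otimes\mathbf e(\xi_k).$$

Each of its coordinates is labelled by the union of the corresponding labels. We always have $k=\mathcal O(1)$. Since $\mathbf e(S)=(S,0)$,

$$1-m_y(S)=\prod_l\big(1-m_y(\xi_l)\big).\tag{10}$$

The *tether* of the new register is the function $C_2r\rho\|\xi'-S\|^2$, where $\rho$ is its scale.

**Records.** A *record* of level $j$ and age $a\in\{0,\dots,2^j\}$ is a register of scale $rW_j$ that contributes to name $y$ the term

$$-\kappa H\big(W_jG(m_y(\xi))-2^j+a\big).\tag{11}$$

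This term lies in $[-\kappa W_j,0]$ and vanishes if $m_y(\xi)\le1/4$.

**Configurations.** A *configuration* is a pair of maps $A(z),c(z)\in\mathbb R^Q$. We build a finite sequence $(A^k,c^k)$, starting from $(0,0)$, in $T=\lceil10/(b\kappa)\rceil$ rounds. Each round consists of the steps below. A scalar added to $A$ is added to every coordinate.

(a) *Read.* Open a register $\xi\in\mathbb R^Q$ of scale $r$, with coordinate $y$ labelled $\{y\}$. Increase the age of every record by one. Add $3b\kappa+\kappa\|\xi\|^2$ to $A$, and set $c=r\xi$.

(b) *Convert.* Subtract $b\kappa+\kappa\|\xi\|^2$ from $A$. With $\nu=1/\kappa=4^p$, set

$$c_y=C_1\kappa\big(1-(1-m_y(\xi))^\nu\big).\tag{12}$$

(c) *Double.* Open a register $\xi'$ of scale $r$ for two copies of $\xi$. Add its tether to $A$, and replace $(\xi,\nu)$ by $(\xi',\nu/2)$ in (12). In a separate step, remove the tether. Repeat this pair of steps until $\nu=1$.

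(d) *Record.* Open a register $\xi'$ of scale $rW_0$ for $n_0$ copies of the current $\xi$. Set $c=0$. Add to $A_y$ the tether, the constant $-b\kappa$, and the term $-C_1\kappa\tilde G(m_y(\xi'))$. In a separate step, remove the tether and replace the last term by (11) for $\xi'$, with level 0 and age 0.

(e) *Merge.* If two records have the same level $j$, open a register $\xi'$ of scale $rW_{j+1}$ for nine copies of each. Replace their two terms by the tether and the term $-2\kappa W_j\tilde G(m_y(\xi'))$. In a separate step, remove the tether and replace the last term by (11) for $\xi'$, with level $j+1$ and age 0. Repeat until all levels are distinct.

The merging schedule is the binary counter of [24]. A record of level $j$ survives at most $2^j$ Read steps, so its age stays in range. There are $\mathcal O(p)$ records at any time. Each round adds a net constant $b\kappa$ to $A$.

**The clock.** The *size* $\rho$ of a step is the scale of the most recently opened register, except that a Read step has size $pr$. The steps occupy consecutive clock intervals of length $\rho\,(2+\log(1+1/r))$, which fill an interval $[0,\bar s]$. On the interval of step $k$, interpolate:

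$$(A,c)(s,z)=(1-\chi(s))\,(A^k,c^k)(z)+\chi(s)\,(A^{k+1},c^{k+1})(z).$$

Here $\chi=r(e^\vartheta-1)$, where $\vartheta$ increases smoothly from $0$ to $\log(1+1/r)$. We take $\vartheta$ constant near both ends, with $\vartheta'\le1/\rho$ and $\vartheta''=\mathcal O(\rho^{-2})$. Thus

$$0\le\chi'\le(\chi+r)/\rho,\qquad\chi''=\mathcal O(\rho^{-2}).\tag{13}$$

For $s<0$ use the first configuration, and for $s>\bar s$ use the last.

The sizes of the steps in the first $t$ rounds sum to

$$\mathcal O(trp)+\sum_{j=\mathcal O(p)}\mathcal O(t2^{-j}rW_j)=\mathcal O(trp^2).$$

So round $t$ ends at a clock value $s_t=\mathcal O(trp^3)$. Given $C_4$, choose $C_5$ large enough that

$$C_4\epsilon s_t\le tb\kappa/2.\tag{14}$$

**The functions.** Define

$$\mathcal K=\{v\in\mathbb R^Q:\|v\|_\infty\le\kappa,\ \|v\|\le r\},\qquad E(\zeta)=\max_{v\in\mathcal K}\big\{v^\top\zeta-\tfrac12\|v\|^2\big\}.$$

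The gradient $\nabla E$ is the projection onto $\mathcal K$. Finally, set

$$h_y(x)=\frac yQ-u_y+E\big(u-c(s,z)\big)+A_y(s,z)-C_4\epsilon s+H(s-\bar s)+C_3H\big(\operatorname{dist}(z,Z)\big).\tag{15}$$

### A.4 Properties of the Hard Instance

**Lemma A.4 (Smoothness).** *The following bounds hold uniformly in $Q$.*

**(I)** *Each $A^k_y$ depends on $\mathcal O(p)$ registers. Its gradient is $\mathcal O(r)$ in each register and is $\mathcal O(1)$-Lipschitz. For a step of size $\rho$, the difference $A^{k+1}_y-A^k_y$ is $\mathcal O(r\rho)$ and has gradient $\mathcal O(\rho)$.*

**(II)** *$\|c^k\|=\mathcal O(r)$, and the Jacobian of $c^k$ has norm $\mathcal O(1)$. For every $v\in\mathcal K$, the function $v^\top c^k$ has an $\mathcal O(1)$-Lipschitz gradient.*

**(III)** *Each $\nabla h_y$ has norm $\mathcal O(1)$ and is $\mathcal O(1)$-Lipschitz.*

*Proof.* **Part (I).** The tethers, the terms $\kappa\|\xi\|^2$ and the $\tilde G$ terms all have the following form: $\mathcal O(r\rho)$ times a function of at most three normalized registers, whose value and first two derivatives are bounded. Those registers have scales comparable to $\rho$. So each such term has gradient $\mathcal O(r)$ and Hessian $\mathcal O(r/\rho)$.

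In (11), the argument of $H$ has gradient $\mathcal O(1/r)$ and Hessian $\mathcal O(1/r^2)$ with respect to $z$. So a record term has gradient $\mathcal O(r)$, and this gradient is $\mathcal O(1)$-Lipschitz. Different records use different registers.

A Read step changes each of $\mathcal O(p)$ record terms by at most $\kappa$. Apart from this, every step changes $\mathcal O(1)$ terms, each of magnitude $\mathcal O(r\rho)$.

**Part (II).** For $c=r\xi$, the claims follow from $\|v\|\le r$. For (12), write

$$c_y=C_1\kappa\,\varphi(\Pi_y\mathbf e),\qquad\varphi(\zeta)=1-(1-\|\zeta\|^2)^\nu,$$

where $\Pi_y$ projects onto the coordinates whose labels contain $y$. On the unit ball,

$$\varphi^2\le\nu\|\zeta\|^2,\qquad\|\nabla\varphi\|^2=\mathcal O(\nu),\qquad\|\nabla^2\varphi\|=\mathcal O(\nu).$$

Each label has at most $1/(\kappa\nu)$ elements, so $\sum_y\Pi_y\preceq(\kappa\nu)^{-1}I$. Summing over $y$ gives $\|c\|^2=\mathcal O(\kappa)$. For a direction $\zeta$ and derivatives with respect to $\mathbf e$, it also gives

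$$\|Dc[\zeta]\|^2=\mathcal O(\kappa)\|\zeta\|^2,\qquad|v^\top D^2c[\zeta,\zeta]|=\mathcal O(\kappa)\|\zeta\|^2.$$

The last bound uses $\|v\|_\infty\le\kappa$. As a function of $z$, the vector $\mathbf e$ has first derivative $\mathcal O(1/r)$ and second derivative $\mathcal O(1/r^2)$. The chain rule and $\|v\|\le r$ give (II).

**Part (III).** By (I) and (13), $A_y(s,z)$ has a bounded Lipschitz gradient. By (II), (13) and $\rho\ge r$, the map $c(s,z)$ has a bounded Jacobian $\mathbf Jc$. For the same reasons, $v^\top c(s,z)$ has an $\mathcal O(1)$-Lipschitz gradient for each $v\in\mathcal K$.

The gradient of $E(u-c)$ is $(v,-\mathbf Jc^\top v)$, where $v=\nabla E(u-c)\in\mathcal K$ depends on $x$ in a Lipschitz way. It is therefore bounded and Lipschitz. The function $H(\operatorname{dist}(\cdot,Z))$ is the Moreau envelope of a convex 1-Lipschitz function, so it has the same property. The remaining terms are immediate. ∎

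**Lemma A.5 (Most names stay high).** *There is a number $n_1$, independent of $Q$, such that at every $x$ all but $n_1$ names satisfy $h_y(x)>-1/4$. If $s\ge\bar s$, all but $n_1$ names satisfy $h_y(x)>4$.*

*Proof.* The number of registers and the sizes of their labels do not depend on $Q$. In each register, $\sum_ym_y$ is at most the largest label size. So, apart from a number of names independent of $Q$, we have $m_y\le1/4$ in every register. For such names all record terms and $\tilde G$ terms vanish.

In round $t$, these names have $A_y\ge(t-1)b\kappa$. By (14), $A_y-C_4\epsilon s\ge-b\kappa$ for all $s\le\bar s$. For $s\ge\bar s$,

$$A_y-C_4\epsilon s+H(s-\bar s)\ge Tb\kappa/2-(C_4\epsilon)^2/2>4.5.$$

Next, $\kappa$ times the indicator of any set of $1/\kappa$ names belongs to $\mathcal K$. Hence $E(\zeta)$ is at least the average of $\zeta$ over that set, minus $\kappa/2$. So fewer than $1/\kappa$ names have $\zeta_y>E(\zeta)+\kappa/2$. Taking $\zeta=u-c$, all other names satisfy $-u_y+E(u-c)\ge-\mathcal O(r)$. The remaining terms of (15) are nonnegative. ∎

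The next lemma is the main step. At a stationary mixture, the weights are spread out, and most of the weight lies on names that have not moved relative to one another.

**Lemma A.6 (Stationary mixtures).** *Let $s<\bar s$. Let $q$ be a probability vector on the names with $\|\sum_yq_y\nabla h_y(x)\|\le\epsilon$. Then $\|q\|\le r/25$. Moreover, there are a number $h_*$ and a set of $q$-mass at least $0.9$ on which*

$$h_y(x)=y/Q+h_*+\mathcal O(p\kappa).$$

*Proof.* Let $v=\nabla E(u-c)\in\mathcal K$. The derivative in $u$ gives $\|v-q\|\le\epsilon$. Hold $v$ fixed and define

$$\Psi^k(z)=q^\top A^k(z)-v^\top c^k(z).$$

For $s\le0$ the clock derivative is $-C_4\epsilon$, which is impossible when $C_4>1$. So $s$ lies in some step $k$, of size $\rho$. At the given point, the $(s,z)$-gradient of the mixture equals the gradient of

$$(1-\chi)\Psi^k+\chi\Psi^{k+1}-C_4\epsilon s+C_3H(\operatorname{dist}(z,Z)).\tag{16}$$

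**The registers are bounded.** By Lemma A.4, the first two terms of (16) have $z$-gradient $\mathcal O(r)$ in each register and $\mathcal O(r\sqrt p)$ in total. For large $C_3$, this forces $\operatorname{dist}(z,Z)<1$. The gradient of the last term is then $C_3(z-\operatorname{proj}_Zz)$. So each block lies within $\mathcal O(r)/C_3\le r$ of its ball. Thus every register has $\|\xi\|\le2$, and the radial map acts as the identity.

**The clock derivative.** Put $D=\Psi^{k+1}(z)-\Psi^k(z)$, which is $\mathcal O(r\rho)$. The derivative in $s$ gives $\chi'D\ge(C_4-1)\epsilon$. By (13) and $r^2\le\epsilon$,

$$\chi D\ge(C_4-\mathcal O(1))\,\epsilon\rho.\tag{17}$$

We show that $\chi D\le\mathcal O(\epsilon\rho)$ in every step other than Read. For large $C_4$, this excludes those steps.

**Steps that remove a tether.** Here $D\le0$. Indeed, tethers are nonnegative, and $\tilde G(m)>0$ implies $G(m)=1$. It remains to note that

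$$H(W_0-1)\ge C_1,\qquad H(W_{j+1}-2^{j+1})\ge2W_j.$$

**Convert.** Let $\hat q_y=\min\{q_y,\kappa\}$. Since $v_y\le\kappa$, we have $\|v-\hat q\|\le\epsilon$. Replacing $v$ by $\hat q$ therefore changes $D$ by $\mathcal O(\epsilon r)$.

Put $t_y=\xi_y/r$. Because $\|\xi\|\le2$, we have $m_y(\xi)\ge4\xi_y^2/25$. Using $\hat q_y\le\kappa$,

$$D\le-b\kappa+\kappa\sum_y\hat q_y\Big(t_y-t_y^2-C_1\big(1-e^{-4t_y^2/25}\big)\Big)+\mathcal O(\epsilon r).$$

The bracket is at most $b$ if $t_y\le b$. It is at most $0$ if $t_y>b$, by the choice of $C_1$. Hence $D\le\mathcal O(\epsilon r)$.

**Steps that open a register.** The function $\Psi^k$ does not depend on the new register. The function $\Psi^{k+1}$ is convex in it on the normalized ball of radius 2. For Read this is immediate. In the other cases, the tether has Hessian $2C_2r\rho I$ in $\xi'$, while the remaining terms have Hessian $\mathcal O(r\rho)$ with a constant independent of $C_2$. We choose $C_2$ large enough for the tether to dominate.

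Let $D^*$ be the value of $D$ when the new register is moved to a target in the normalized unit ball. The displacement in $z$ has norm at most $3\rho$. Along it, the last term of (16) has nonpositive directional derivative. Convexity and stationarity therefore give

$$\chi D\le\chi D^*+3\epsilon\rho.\tag{18}$$

For Double, Record and Merge, use the target $S$, at which the tether vanishes.

- *Double.* By (10), the vector $c$ is unchanged, so $D^*=0$.
- *Record.* The choice of $n_0$ gives $C_1m\le b+C_1\tilde G(1-(1-m)^{n_0})$ for all $m\in[0,1]$. Replacing $v$ by $q$ yields $D^*\le\mathcal O(\epsilon r)$.
- *Merge.* If either old term is nonzero for name $y$, then (10) gives $m_y(S)\ge1-(3/4)^9>0.9$. The new term is then $-2\kappa W_j$, which is at most the sum of the old terms. So $D^*\le0$.

By (17) and (18), the current step must be a Read step.

**Read.** Let $\Gamma_y\ge0$ be the decrease in the record terms of name $y$ caused by increasing the ages. With the target $v/(2r)$,

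$$D^*=3b\kappa-\tfrac14\|v\|^2-\sum_yq_y\Gamma_y.$$

By (17) and (18), $D^*>0$. Consequently

$$\|v\|^2<12b\kappa,\qquad\sum_yq_y\Gamma_y<3b\kappa,\qquad\|q\|\le\|v\|+\epsilon\le r/25.$$

In particular $\|v\|<r$, so $v$ is the coordinatewise truncation of $u-c$ to $[-\kappa,\kappa]$. We now remove three sets of names.

- Names with $|u_y-c_y|\ge\kappa$. There are at most $12b/\kappa$ of them, so by Cauchy–Schwarz their mass is at most $0.002$.
- Names with $|c_y|\ge\kappa$. Since $\|c\|\le2r$, there are at most $4/\kappa$ of them, and their mass is at most $0.08$.
- Names for which the argument of $H$ in some record (11) is at least 1 before the ages increase. These have $\Gamma_y\ge\kappa$, so their mass is at most $3b$.

The remaining names have mass at least $0.9$. For each of them, $|u_y|\le2\kappa$ and the record terms sum to $\mathcal O(p\kappa)$. Apart from $y/Q$, every other term of (15) is the same for all names. ∎

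### A.5 Proof of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Take $Q\ge10n_1+1/\kappa$ and $Y=\{0,1,\dots,Q\}$. Let $\mathbb P$ give mass $2\eta/Q$ to each name and mass $1-2\eta$ to $0$. Define

$$\phi(x,0)=-\tfrac32,\qquad\phi(x,y)=H\big(h_y(x)+2\big)-\tfrac32\quad(y\ge1).$$

These functions are bounded below by $-3/2$. By Lemma A.4, they have bounded Lipschitz gradients. For $y\ge1$, we have $\phi(x,y)=h_y(x)$ whenever either value is at least $-1$. Also $\phi(0,y)\le1$.

Let $\delta\le1/4$, and let $x$ be an $(\epsilon/2,\delta)$-KKT point with $f_N(x)\le2$. Suppose first that $f_N(x)\le-1/2$ or $s\ge\bar s$. Then Lemma A.5 gives

$$V_{1/4}(x)\ge0.9\cdot2\eta>\eta.$$

It remains to exclude the case $f_N(x)>-1/2$ and $s<\bar s$. By slackness and Markov's inequality, the KKT weights put mass at least $1/2$ on scenarios within $2\delta$ of the maximum. For these scenarios $\phi=h_y>-1$, so $H'(h_y+2)=1$.

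Drop the scenario $0$, multiply the weight of each name by $H'(h_y+2)$, and normalize. The normalizing constant lies in $[1/2,1]$. The result is a probability vector $q$ on the sampled names that satisfies the hypothesis of Lemma A.6. It still gives mass at least $1/2$ to names within $2\delta$ of the maximum.

By Lemma A.6, a set of $q$-mass at least $0.4$ has its heights $y/Q$ in an interval of length

$$\ell_0=2\delta+Cp\kappa,$$

where $C\ge1$ is absolute. Since $\|q\|\le r/25$, Cauchy–Schwarz shows that this set contains at least $100/\kappa$ sampled names.

There is a family of at most $2/\kappa$ intervals of length $2\ell_0$ such that every subinterval of $[0,1]$ of length at most $\ell_0$ lies in one of them. The number of sampled heights in each is binomial, with mean at most $6\eta N\ell_0$. Suppose that

$$N\le\frac1{6\eta\kappa\ell_0}.\tag{19}$$

By Chernoff's inequality, the probability that any of these counts reaches $100/\kappa$ is at most $(2/\kappa)e^{-1/\kappa}$. This is smaller than $\epsilon^2$ for small $\epsilon$. Outside this event, the remaining case is excluded for all $x$ at once.

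Finally, add $3/2$ to $\phi$ and divide by an absolute constant, so that Assumption 2.1 holds with $L=1$. This changes the tolerances by constant factors only. Since $\kappa=\mathcal O(\epsilon^2\log^6(1/\epsilon))$ and $\ell_0=\mathcal O(\max\{\delta,\epsilon^2\}\log^7(1/\epsilon))$, the hypothesis on $N$ implies (19) for a small enough absolute constant $c$. ∎

*Proof of Corollary 5.2.* The first two rows follow from Theorems 4.2 and 5.1, because $V_\delta\ge V_c$ for $\delta\le c$.

For the upper bound in the third row, let $x$ be an $(\epsilon',\epsilon'^2)$-KKT point from Theorem 4.2. Put

$$\lambda=\sum_i\lambda_i\le\Lambda,\qquad\mathcal L=f_N+\lambda g_N,\qquad L'=L(1+\lambda).$$

Definition 2.1 gives $|\lambda g_N(x)|\le\Lambda\epsilon'^2$. Together with smoothness, it also gives, for every $x'$,

$$\mathcal L(x')\ge\mathcal L(x)-(1+\Lambda)\epsilon'^2-\epsilon'\|x'-x\|-\tfrac{L'}2\|x'-x\|^2.$$

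The proximal point $\hat x$ satisfies $\mathcal L(\hat x)+L'\|\hat x-x\|^2\le\mathcal L(x)$. Hence the envelope gradient $2L'(x-\hat x)$ has norm $\mathcal O(\epsilon')$. Take $\epsilon'$ to be a small multiple of $\epsilon$, depending only on $L$ and $\mu$.

For the lower bound, use the instance of Theorem 5.1 with $\delta=0$. Let $x$ be a Moreau $\epsilon$-KKT point with $f_N(x)\le f_N(\bar x)+\epsilon$. Since $g_N$ is constant, the proximal point $\hat x$ is an $(\epsilon,0)$-KKT point. It satisfies $\|\hat x-x\|\le\epsilon/2$ and $f_N(\hat x)\le f_N(x)$.

When $N\le c/(\eta\epsilon^4\log^{13}(1/\epsilon))$, Theorem 5.1 gives $V_c(\hat x)>\eta$ for all such $x$, with probability at least $1-\epsilon$. All functions are 1-Lipschitz, so $V_{c-\epsilon}(x)>\eta$. For $\epsilon\le c/2$, this implies $V_\epsilon(x)>\eta$. ∎
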